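# Solving One Implicit Step of StVK Elasticity to High Accuracy Is CLS-Complete Just Beyond the Convexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) is a common solver for implicit elastic simulation. Zhang, Peng, Ouyang and Deng proved that it converges linearly for non-convex energies, including the St. Venant–Kirchhoff (StVK) energy, when the time step is small enough. We determine how far such a guarantee can be extended for StVK, by ADMM or by any other algorithm. Fix a homogeneous StVK material and the standard tetrahedral grid on a cube. The input consists of the resolution, the nodal masses, the predicted positions and a tolerance written in binary. Up to the time step at which the target function loses convexity, an approximate stationary point can be found in polynomial time. If the time step may exceed this value by any fixed factor, the problem is CLS-complete. This holds although saddle points are accepted, the mass ratio is linear in the resolution, and no solution has an inverted element. Hence, unless CLS = FP, no solver with polynomial-time iterations has a global linear rate with polynomially bounded constants beyond the threshold.

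## 1 Introduction

An implicit Euler step for an elastic body computes a stationary point of the sum of a quadratic inertia term and an elastic potential [Martin et al. 2011]. The potential is non-convex, and much effort has gone into solvers that reach high accuracy in spite of this. ADMM is one of them [Overby et al. 2017].

Zhang et al. [2019] accelerated ADMM with Anderson's method and analyzed the underlying iteration. They prove linear convergence when $\rho(K)L<1/2$ or $\rho(K)L<1$, depending on the update order. Here $L$ is a Lipschitz constant of the gradient of the potential, and $\rho(K)$ is a spectral radius proportional to the squared time step. For larger time steps they prove convergence without a rate. Their main example is the StVK energy.

One might hope that a better analysis, penalty parameter or accelerator would give a fast rate for larger time steps too. General hardness results for non-convex optimization do not exclude this, because a simulation problem has very little freedom. Its energy is one fixed quartic polynomial repeated over a mesh, its interactions are local, and any stationary point will do.

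This paper shows that the little freedom left is enough for hardness. We fix the material and use a regular grid, so that only the resolution, masses and predicted positions vary. A number $\theta$, a fixed multiple of $\rho(K)$, then decides the complexity:

- For $\theta\le1$ the problem is convex and solvable in polynomial time. For $\theta<1$, ADMM with a sufficiently large penalty converges linearly.
- For every constant $\theta_0>1$, the problem restricted to $\theta\le\theta_0$ is CLS-complete when the tolerance is given in binary.

The first statement follows from known arguments. The second is our contribution. It concerns worst-case instances and exponentially small tolerances, which is where linear and sublinear rates differ. It excludes fast global rates under the assumption CLS ≠ FP.

The proof compresses a cube uniformly and gives a few vertices just the mass at which they are about to buckle. Each of them acts as a scalar variable with quartic energy. Thin channels of lighter material couple these variables, and a bend in a channel reverses the sign of the coupling. We show that every approximate equilibrium of this body solves a prescribed quadratic program.

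## 2 Related Work

**Non-convex ADMM.** General convergence results include [Li and Pong 2015] and [Themelis and Patrinos 2020]. Ouyang et al. [2020] proved convergence of a safeguarded Anderson acceleration, and Xie et al. [2026] studied local linear convergence. The case where a strongly convex term dominates a weakly convex one is treated by Guo et al. [2017] and Dao and Phan [2019]. Our Proposition 4.1 is a result of that type.

**Limits of acceleration.** Anderson acceleration without safeguards can cycle or diverge on contractions [Mai and Johansson 2020; Quartz et al. 2026]. Chen et al. [2026] give exact lower bounds for linear-span accelerations of convex linearized ADMM. These results concern particular methods or oracle models. Ours allows the solver to read and process the whole problem.

**Complexity of stationary points.** The class CLS [Daskalakis and Papadimitriou 2011] equals PPAD ∩ PLS and captures gradient descent on bounded domains [Fearnley et al. 2022]. It is hard under cryptographic assumptions [Hubáček and Yogev 2020]. Finding a KKT point on a box is CLS-complete for polynomials of degree five [Babichenko and Rubinstein 2021], for quadratics [Fearnley et al. 2024] and for bilinear polynomials [Anagnostides et al. 2026]. Unconstrained problems are studied by Hollender and Zampetakis [2023] and Ahmadi and Hall [2026]. The closest physical result we know is that of Ghosh et al. [2025], who prove CLS-hardness for equilibria of generalized electrostatic potentials. In these works the reduction designs the function or the potential. Here the constitutive law and mesh geometry are prescribed. We know of no earlier hardness result for finding a stationary point in implicit hyperelastic simulation.

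**Techniques.** We borrow squared-residual gates and their chain-rule analysis from [Fearnley et al. 2024]. The crossbar layout resembles minor embeddings [Choi 2011], and couplings through stiff mediators resemble perturbation gadgets [Kempe et al. 2006]. We also use Lyapunov–Schmidt reduction and the exponential conjugation of Combes and Thomas [1973].

## 3 Our Construction

### 3.1 Preliminary

**The simulation problem.** Split each unit cell of $[0,N]^3$ into the six tetrahedra

$$\{v,\ v+\mathbf e_k,\ v+\mathbf e_k+\mathbf e_l,\ v+\mathbf 1\},\qquad k\ne l,$$

where $v$ is the lowest corner of the cell and $\mathbf 1=(1,1,1)^T$. For vertex positions $x=(x_v)$, let $Dx$ list the deformation gradients. Fix rational Lamé parameters $\lambda_1>0$ and $\lambda_2\ge0$. The StVK density is

$$\psi(F)=\lambda_1\|E\|^2+\tfrac{\lambda_2}{2}(\operatorname{tr}E)^2,\qquad E=\tfrac12(F^TF-I).$$

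We use the Frobenius norm for deformation gradients and strains, and Euclidean or operator norms otherwise. The target function is

$$\mathcal E(x)=\tfrac12(x-\tilde x)^TG(x-\tilde x)+g(Dx),\qquad g(z)=\tfrac16\sum_T\psi(z_T).\tag{1}$$

Here $\tilde x$ holds the predicted positions and $G=\operatorname{diag}(m_vI)$. The number $m_v>0$ is the nodal mass divided by $\Delta t^2$, and we simply call it the mass.

A point is *$\varepsilon$-stationary* if the gradient there has norm at most $\varepsilon$. The problem **STEP** takes $N$ and rational $(m_v)$, $\tilde x$, $\varepsilon>0$ in binary, and asks for a rational $\varepsilon$-stationary point of $\mathcal E$.

**The threshold.** With $\kappa=\lambda_1+\frac32\lambda_2$,

$$\psi(F)=\psi_4(F)-\tfrac\kappa2\|F\|^2+\text{const},\qquad \psi_4(F)=\tfrac{\lambda_1}4\|F^TF\|^2+\tfrac{\lambda_2}8\|F\|^4 .$$

The form $\psi_4$ is convex, being a nonnegative combination of fourth powers of norms. Put

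$$\ell=\kappa/6,\qquad K=DG^{-1}D^T,\qquad \theta=\ell\rho(K).$$

Then $\nabla^2\mathcal E\succeq G-\ell D^TD$, with equality at $x=0$. So $\mathcal E$ is convex exactly when $\theta\le1$. For fixed physical masses, $\theta$ is proportional to $\Delta t^2$.

**Known complexity results.** A point $x$ of a box $[-R,R]^n$ is an *$\varepsilon$-KKT point* of a function $h$ if $x_i>-R$ implies $\partial_ih(x)\le\varepsilon$, and $x_i<R$ implies $\partial_ih(x)\ge-\varepsilon$. We use two facts, both with $\varepsilon$ in binary.

- **(F1)** Finding an $\varepsilon$-KKT point of an explicit rational polynomial of bounded degree on a box is in CLS [Fearnley et al. 2022].
- **(F2)** This problem is CLS-hard for $\frac12x^TSx-b^Tx$ on $[-1,1]^n$, with $S$ symmetric [Fearnley et al. 2024].

Fact (F2) is stated there on $[0,1]^n$, which is affinely equivalent. By scaling we assume

$$\textstyle\sum_{i,j}|S_{ij}|+\sum_i|b_i|\le1.\tag{2}$$

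FP denotes the class of search problems solvable in polynomial time.

### 3.2 From quadratic programs to circuits

STEP has no constraints, so we first remove the box without creating spurious stationary points.

**Proposition 3.1.** *It is CLS-hard to find an $\varepsilon$-stationary point of $\frac14\sum_iy_i^4+q(y)$, given $\varepsilon$ and a rational polynomial $q$ of degree at most two.*

A proof is given in Appendix A. Next we make the interactions local. For a finite set $U\subset\mathbb Z^3$, call its points with even coordinate sum *sites*, and its other points *connectors*. We call $U$ a *circuit* if each connector has exactly two lattice neighbors in $U$, and no two connectors have the same pair of neighbors.

Write $e=ij$ if connector $e$ joins sites $i$ and $j$. Put $\sigma_e=1$ if the three points are collinear, and $\sigma_e=-1$ otherwise. A *circuit function* has one variable per site and the form

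$$\Phi(y)=\sum_i\Big(\tfrac14y_i^4+\tfrac12c_iy_i^2-b_iy_i\Big)-\sum_{e=ij}\sigma_ew_ey_iy_j,\qquad w_e\ge0.\tag{3}$$

**Proposition 3.2.** *It is CLS-hard to find an $\varepsilon$-stationary point of a rational circuit function, with the coordinates of $U$ given in unary.*

A proof is given in Appendix B.

### 3.3 From circuits to meshes

The main step realizes any circuit function in a cube compressed by a factor $s$. Define

$$s_0^2=\frac{18\lambda_1+27\lambda_2}{38\lambda_1+29\lambda_2},\qquad m_*=6\kappa\Big(1-\frac{s^2}{s_0^2}\Big).$$

A vertex of mass $m_*$ whose neighbors are held fixed is exactly at the onset of buckling.

**Proposition 3.3.** *Fix a rational $s\in(0,s_0)$ and a constant $\xi>0$. Given a rational circuit function $\Phi$ and $\varepsilon>0$, one can construct in polynomial time an instance of STEP and a rational affine map that sends every solution of the instance to an $\varepsilon$-stationary point of $\Phi$. Moreover:*

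1. *$\theta\le(1-s^2/s_0^2)^{-1}+\xi$;*
2. *$m_*/2\le m_v\le N$ for all $v$;*
3. *$\|\tilde x_v-sv\|\le\xi$ for all $v$, and every solution satisfies $\|x_v-sv\|\le\xi$ for all $v$.*

A proof is given in Appendix C. The exponentially different coefficients of $\Phi$ are produced by attenuation along long channels. This is why the masses need not differ exponentially.

## 4 Results

### 4.1 Below the threshold

ADMM for (1), with penalty $\mu$ and the $x$-$z$-$u$ order, is

$$\begin{aligned}
x^{k+1}&=(G+\mu D^TD)^{-1}\big(G\tilde x+\mu D^T(z^k-u^k)\big),\\
z^{k+1}&=\operatorname*{argmin}_z\ g(z)+\tfrac\mu2\|Dx^{k+1}-z+u^k\|^2,\\
u^{k+1}&=u^k+Dx^{k+1}-z^{k+1}.
\end{aligned}$$

**Proposition 4.1.** *Let $\theta<1$ and $\mu>2\ell/(1-\theta)$. Let $x^*$ minimize $\mathcal E$, and put $z^*=Dx^*$, $w^*=z^*+\nabla g(z^*)/\mu$ and $w^k=z^k+u^k$. For every initial value and $k\ge1$,*

$$\|w^{k+1}-w^*\|^2\le\Big(1-\frac{2\mu\,(\mu(1-\theta)-2\ell)}{(2+\mu\rho(K))(\mu+L)^2}\Big)\|w^k-w^*\|^2,$$

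*where $L$ is a Lipschitz constant of $\nabla g$ on the ball of radius $2\|w^1-w^*\|$ about $z^*$.*

A proof is given in Appendix D. Zhang et al. [2019, Theorems 3.3 and 3.4] take their Lipschitz constant over the convex hull of a level set of $g$. For StVK this hull contains a neighborhood of $0$, so their constant is at least $\ell$. Their conditions therefore imply $\theta<1$.

### 4.2 Beyond the threshold

**Theorem 4.2.** *Fix rational $\lambda_1>0$ and $\lambda_2\ge0$.*

*(a) STEP restricted to $\theta\le1$ is solvable in polynomial time.*

*(b) For every $\theta_0>1$, STEP restricted to $\theta\le\theta_0$ is CLS-complete. It remains CLS-hard when the largest mass is $O(N)$ times the smallest and no solution has an inverted element.*

*(c) For every rational $s\in(0,s_0)$ and $\xi>0$, STEP is CLS-hard on instances with properties 1–3 of Proposition 3.3.*

**Corollary 4.3.** *Assume CLS ≠ FP and fix $\theta_0>1$. Consider an algorithm that computes its $k$-th iterate in time polynomial in $k$ and the input length. It cannot guarantee*

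$$\|\nabla\mathcal E(x^k)\|\le2^{\mathcal P}(1-1/\mathcal P)^k\quad\text{for all }k$$

*on all instances with $\theta\le\theta_0$. Here $\mathcal P$ is any fixed polynomial in the input length, the mass ratio, and the Lipschitz constant of $\nabla g$ on the convex hull of $\{g\le g(D\tilde x)+1\}$.*

Proofs are given in Appendix D. The corollary covers ADMM with any penalty schedule, scaling, Anderson memory, mixing parameter and safeguard, provided the implementation runs in polynomial time with polynomially many bits. It covers Newton-type methods on the same terms.

**Remark 4.1.** Our instances with $\theta$ close to $1$ use strong compression. For larger time steps, mild compression suffices. At Poisson ratio $0.49$ we have $\lambda_2=49\lambda_1$ and $s_0>0.958$. Theorem 4.2(c) then applies to a 5% compression, with $\theta<56$.

### 4.3 Globally Lipschitz potentials

Zhang et al. [2019, Theorem 3.2] also treat a general positive definite $G$ and a potential with globally $L$-Lipschitz gradient, under the condition $\rho(K)L<1$. A short argument shows that the constant $1$ is a computational threshold as well.

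**Proposition 4.4.** *Let $D=I$ and $g(z)=\sum_i\big(1-\frac12z_i^2+\operatorname{dist}(z_i,[-1,1])^2\big)$, so that $L=1$. For every $\theta_0>1$, finding an $\varepsilon$-stationary point of $\frac12(x-\tilde x)^TG(x-\tilde x)+g(x)$ is CLS-hard for positive definite $G$ with $\rho(K)L\le\theta_0$.*

A proof is given in Appendix D.

## 5 Conclusion and Future Work

For StVK simulation on a regular grid, the range of time steps with a polynomial-time guarantee ends exactly where convexity ends, unless CLS = FP. The time-step restriction of Zhang et al. can be relaxed to $\theta<1$. Under the same assumption, no solver has a comparable global guarantee for $\theta\le\theta_0$ with $\theta_0>1$.

The result has limitations. The masses have moderate size but are specified to many digits, the meshes are of very large polynomial size, and the tolerance is exponentially small. Nothing here rules out fast convergence on typical scenes, or asymptotic linear rates with uncontrolled constants.

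Two questions remain open. One is whether hardness persists for uniform masses. The other is whether it holds for polyconvex materials. For those, a single vertex cannot buckle, so the variables would have to be modes involving several vertices.

## A Proof for Proposition 3.1

We first show that linear constraints can be imposed by a penalty.

**Lemma A.1.** *Let $\Phi=\frac14\sum y_i^4+q$ with $\deg q\le2$. Let $\Pi\succeq0$, let $J$ be injective with range $\ker\Pi$, and let $y^0$ be a point, all rational. Given $\varepsilon>0$, one can compute $\omega,\varepsilon'>0$ in polynomial time with the following property. If $y$ is $\varepsilon'$-stationary for*

$$\Phi(y)+\tfrac\omega2(y-y^0)^T\Pi(y-y^0),$$

*then $t=J^+(y-y^0)$ is $\varepsilon$-stationary for $t\mapsto\Phi(y^0+Jt)$. Here $J^+$ is the pseudoinverse.*

*Proof.* Let $\varepsilon'\le1$. The bounds $R_1,\dots,R_4$ below have polynomial bit length and do not depend on $\omega\ge1$.

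The inner product of the gradient with $y-y^0$ gives $\langle y-y^0,\nabla\Phi(y)\rangle\le\|y-y^0\|$. The left side is $\sum y_i^4$ plus terms of lower degree, so $\|y\|\le R_1$. Stationarity then gives $\|\Pi(y-y^0)\|\le R_2/\omega$. The nonzero eigenvalues of $\Pi$ are at least $2^{-\mathrm{poly}}$, so $\|y-y^0-Jt\|\le R_3/\omega$. Since $J^T\Pi=0$,

$$\|J^T\nabla\Phi(y^0+Jt)\|\le\|J\|\varepsilon'+R_4/\omega .$$

Choose $\varepsilon'$ and $\omega$ so that each term is at most $\varepsilon/2$. ∎

**A squaring gate.** For an integer $R\ge1$ put $\eta=1/(12R^2)$ and

$$\Gamma(y,t)=\tfrac14(y^2-t)^2+\tfrac\eta2y^2t^2-\tfrac\eta{18}t^3+\tfrac{\eta^2}{36}t^4 .$$

Let $v=R-t/(6R)$, so that $v^2=R^2-t/3+\eta t^2/3$. Expanding gives

$$\Gamma=\tfrac18\big[(y+v)^4+(y-v)^4\big]+\text{a polynomial of degree two}.\tag{4}$$

With $e=y^2-t$ we also have

$$y\,\partial_y\Gamma+2t\,\partial_t\Gamma=\tfrac12e^2+\tfrac12\big(e+\tfrac\eta3t^2\big)^2+\tfrac83\eta y^2t^2+\tfrac16\eta^2t^4\ \ge\ \tfrac12e^2.\tag{5}$$

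**The reduction.** Take an instance of (F2) with tolerance $3\varepsilon_0$, where $\varepsilon_0\le\frac12$. Put $r(x)=Sx-b$. Let $\Lambda=2^k$ be the least power of two with $\Lambda\ge\varepsilon_0^{-3}$. Introduce variables $t_{ij}$ for $1\le i\le n$ and $0\le j\le k$, and write $x_i=t_{i0}$. For $W=2a^4$ with an integer $a\ge2$, define

$$Q(t)=\tfrac12x^TSx-b^Tx+\sum_i\Big[\tfrac14t_{ik}^4+W\sum_{j<k}\Gamma(t_{ij},t_{i,j+1})\Big].$$

By (4), $Q$ is a quadratic plus $\frac14$ times a sum of fourth powers of rational affine forms. These forms determine $t$, so they define an injective map $t\mapsto y^0+Jt$. Extend the quadratic through $J^+$ and apply Lemma A.1 with $\Pi=I-JJ^+$. It remains to decode an $\varepsilon_1$-stationary point $t$ of $Q$, where we take $\varepsilon_1=\varepsilon_0/(8n\Lambda^2)$.

Let $Z=\max(1,\|t\|_\infty)$ and $e_{ij}=t_{ij}^2-t_{i,j+1}$. We have $\sum_{i,j}2^jt_{ij}\partial_{ij}Q\le2n\Lambda\varepsilon_1Z\le Z$. By (2) and (5), this gives

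$$\tfrac W2\sum e_{ij}^2+\sum t_{ik}^4\le2Z^2 .$$

Suppose $Z\ge2$ and consider a coordinate attaining $Z$. Either it is some $t_{ik}$, or its residual satisfies $e_{ij}\ge Z^2/2$. In both cases the left side is at least $Z^4>2Z^2$. Hence $Z<2$ and $|e_{ij}|\le4/\sqrt W$.

Choose $a$ so that $\Lambda(k+3)3^{k+2}5^k/\sqrt W\le\varepsilon_0/2$. Induction on $j$ gives

$$|t_{ij}-x_i^{2^j}|\le(5^j-1)/\sqrt W\le1.\tag{6}$$

Let $Q_0$ be $Q$ with $\eta$ replaced by $0$. Choose $R$ so that $\|\nabla Q-\nabla Q_0\|\le\varepsilon_1$ whenever $\|t\|_\infty\le2$. Both $a$ and $R$ have polynomial bit length.

Fix $i$, and differentiate $Q_0$ in the direction with components $\prod_{l<j}2t_{il}$ in the variables $t_{ij}$. This direction annihilates every residual, so

$$\Big|r_i(x)+\Lambda\,t_{ik}^3\prod_{l<k}t_{il}\Big|\le2\varepsilon_1\sum_{j\le k}4^j\le\varepsilon_0/2 .$$

Replacing the $k+3$ factors by means of (6), we obtain

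$$|r_i(x)+\Lambda x_i^{4\Lambda-1}|\le\varepsilon_0 .$$

Since $|r_i(x)|\le2$ and $\Lambda\ge8$, we have $|x_i|<1$. There are three cases.

- If $|x_i|\le1-\varepsilon_0$, then $\Lambda|x_i|^{4\Lambda-1}\le\Lambda\exp(-3\Lambda\varepsilon_0)\le2/(9\Lambda\varepsilon_0^2)\le\varepsilon_0$. So $|r_i(x)|\le2\varepsilon_0$.
- If $x_i>1-\varepsilon_0$, then $r_i(x)\le\varepsilon_0$. Round $x_i$ to $1$.
- If $x_i<-1+\varepsilon_0$, then $r_i(x)\ge-\varepsilon_0$. Round $x_i$ to $-1$.

By (2), the rounding changes each $r_i$ by at most $\varepsilon_0$. The result is a $3\varepsilon_0$-KKT point. ∎

## B Proof for Proposition 3.2

Start from $\Phi_0(t)=\frac14\sum_{a=1}^nt_a^4+\frac12t^TQt-h^Tt$, with $Q$ symmetric. For $1\le a,b\le n$ draw:

- *row* $a$, the segment from $(2,2a,0)$ to $(2n,2a,0)$;
- *column* $b$, the segment from $(2b,2,6)$ to $(2b,2n,6)$;
- *link* $(a,b)$, the translate by $(2b,2a,0)$ of the polygonal path below, with a height $k\in\{2,3\}$ to be chosen:

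$$(0,0,0),\,(0,0,1),\,(1,0,1),\,(1,0,k),\,(1,1,k),\,(0,1,k),\,(0,1,4),\,(0,0,4),\,(0,0,6).$$

The links are disjoint and have length $10$. All endpoints and junctions have even coordinate sum. Dilate the drawing by $3$, which preserves parity, and let $U$ be its set of lattice points. Two points of $U$ are lattice neighbors only if they are consecutive on the drawing, and there are no 4-cycles. So $U$ is a circuit.

A link has four corners with odd coordinate sum if $k=2$, and three if $k=3$. We can therefore choose the product $\sigma_{ab}$ of its connector signs freely. Choose $\sigma_{aa}=1$, and $\sigma_{ab}Q_{ab}\le0$ for $a\ne b$.

Let $e_{ab}$ be the last connector of link $(a,b)$. Removing all $e_{ab}$ with $a\ne b$ leaves $n$ trees. Tree $a$ consists of row $a$, column $a$ and the remains of the links $(a,\cdot)$. All trees have the same number $\nu$ of sites. Define

$$y^T\Pi y=\sum_{e=ij\text{ not removed}}(y_i-\sigma_ey_j)^2 .$$

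The kernel of $\Pi$ is parametrized by $y_i=\pm t_a$ on tree $a$, with fixed signs that are positive on row $a$ and column $a$. On this kernel, $\sigma_ey_iy_j=\sigma_{ab}t_at_b$ for $e=e_{ab}$.

For $a\neq b$, give $e_{ab}$ the weight $\nu|Q_{ab}|/2$. At one site of each row $a$, put $c_i=\nu Q_{aa}$ and $b_i=\nu h_a$. Set all other coefficients in (3) to zero. This circuit function restricts to $\nu\Phi_0$ on $\ker\Pi$. Adding $\frac\omega2y^T\Pi y$ preserves the form (3), so Lemma A.1 and Proposition 3.1 complete the proof. ∎

## C Proof for Proposition 3.3

Throughout this appendix, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\lambda_1,\lambda_2,s$.

### C.1 Expansion at the compressed state

Let $\bar x_v=sv$, and write

$$g(D(\bar x+d))=\text{affine}+\tfrac12d^THd+W_3(d)+W_4(d),$$

with $W_k$ homogeneous of degree $k$. The mesh has bounded degree. Hence $D$, $H$ and the multilinear forms of $W_3,W_4$ have norm at most $C$.

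Put $\beta=(\lambda_1+\lambda_2)s^2$, $\gamma=10\lambda_1+5\lambda_2$ and $P=I-\frac13\mathbf 1\mathbf 1^T$. Let $\mathbf a_k=\mathbf 1-\mathbf e_k$ be the three face-diagonal edge directions.

**Lemma C.1.** *Let $v$ be an interior vertex.*

*(a) $H_{vv}=-m_*I+2\beta P$.*

*(b) If only $v$ is displaced, by $p$, then $W_3=0$ and $W_4=\frac\gamma4\|p\|^4$.*

*(c) $H_{v,v\pm\mathbf a_k}=-\frac\beta6B_k$, where $B_1$ and $B_2$ are obtained by permuting coordinates in*

$$B_3=\begin{pmatrix}0&2&-1\\2&0&-1\\-1&-1&0\end{pmatrix}.$$

*(d) $\|B_k\|=1+\sqrt3$. As $t\to\infty$, the number $(1+\sqrt3)^{-2t}\,\mathbf 1^TB_k^tB_l^t\mathbf 1$ has a positive limit if $k=l$ and a negative limit if $k\ne l$.*

*Proof.* With $\alpha=\kappa(1-s^2)-\lambda_1s^2$, the quadratic part of $\psi(sI+X)$ is

$$\tfrac12\big[-\alpha\|X\|^2+\lambda_1s^2\operatorname{tr}(X^2)+\lambda_2s^2(\operatorname{tr}X)^2\big].$$

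Let $\phi_v$ be the hat functions and $C_{vw}=\int\nabla\phi_v\nabla\phi_w^T$. Whenever $C_{vw}$ is symmetric,

$$H_{vw}=-\alpha(\operatorname{tr}C_{vw})I+\beta C_{vw}.$$

On the tetrahedron listed in Section 3.1, the four hat gradients are $-\mathbf e_k$, $\mathbf e_k-\mathbf e_l$, $\mathbf e_l-\mathbf e_m$ and $\mathbf e_m$, where $m$ is the third index. So $\nabla\phi_v$ takes each of the twelve values $\pm\mathbf e_k$ and $\mathbf e_k-\mathbf e_l$ on two tetrahedra of volume $\frac16$.

It follows that $C_{vv}=\frac23I+2P$, with trace $6$. Since $6\alpha-\frac23\beta=m_*$, this proves (a).

The gradients occur in opposite pairs, so $W_3=0$ in (b). Also $\int\|\nabla\phi_v\|^4=10$, which gives $W_4=10(\frac{\lambda_1}4+\frac{\lambda_2}8)\|p\|^4$.

The edge from $v$ to $w=v+\mathbf a_3$ lies in four tetrahedra, on which $(\nabla\phi_v,\nabla\phi_w)$ equals

$$(-\mathbf e_1,\mathbf e_2-\mathbf e_3),\quad(-\mathbf e_2,\mathbf e_1-\mathbf e_3),\quad(\mathbf e_3-\mathbf e_1,\mathbf e_2),\quad(\mathbf e_3-\mathbf e_2,\mathbf e_1).$$

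Thus $C_{vw}=-B_3/6$, which is symmetric and traceless. This proves (c).

The eigenvalues of $B_k$ are $-2$ and $1\pm\sqrt3$. The dominant eigenvector is $\mathbf b_k=\mathbf 1-\sqrt3\,\mathbf e_k$. We have $\mathbf 1^T\mathbf b_k=3-\sqrt3>0$, and $\mathbf b_k^T\mathbf b_l=3-2\sqrt3<0$ for $k\ne l$. This proves (d). ∎

### C.2 Placing the masses

Choose an integer $n$, polynomial in the input length, such that $U\subset[-n,n]^3$, $|U|\le n$, and $|c_i|,|b_i|,w_e,1/\varepsilon\le2^n$. We also take $n$ larger than a constant depending on $\lambda_1,\lambda_2,s,\xi$. Set

$$M=n^{20},\qquad N=M^2,\qquad\delta=M^{-n},\qquad\tau=\delta^{11}.$$

We write $X=\tilde O(Y)$ for $\|X\|\le C^nY$. Any quantity $\tilde O(\delta)$ is smaller than $\varepsilon$ for large $n$.

Mesh distances are measured in the norm

$$|v|=\max(0,v_1,v_2,v_3)-\min(0,v_1,v_2,v_3).$$

Every mesh edge has norm $1$, and

$$|t_1\mathbf a_1+t_2\mathbf a_2+t_3\mathbf a_3|=\max_{k\ne l}(|t_k|+|t_l|).\tag{7}$$

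Identify $(t_1,t_2,t_3)\in U$ with the mesh vertex $\lfloor N/2\rfloor\mathbf 1+10n\sum t_k\mathbf a_k$. By (7), lattice neighbors in $U$ are then at distance $10n$. All other pairs are at distance at least $20n$. Assign masses as follows.

- Site $i$ has a mass $m_i$, chosen later.
- The six *arms* of site $i$ consist of the vertices $i\pm t\mathbf a_k$ with $1\le t\le8n$. They have mass $M$.
- The *wire* of $e=ij$ is the path of $20n$ edges formed by the segments from $i$ to $e$ and from $e$ to $j$. Its vertices at distance less than $2n$ from $e$ form its *bridge*. They share a mass $m_e\in[M,M^2]$, chosen later.
- All remaining vertices have mass $M^2$.

A bridge is farther than $8n$ from its own two sites, and farther than $18n$ from all other sites. So every site is surrounded by the same mass pattern up to distance $8n$.

### C.3 Eliminating the other vertices

Write $d=(p,q)$, where $p$ collects the displacements of the sites. Define

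$$A=G_{qq}+H_{qq},\qquad \Xi p=(p,\,-A^{-1}H_{qp}p),\qquad Z=H_{pq}A^{-1}H_{qp}.$$

With $h(p)=\nabla_qW_3(\Xi p)$, define the forms

$$V_3(p)=W_3(\Xi p),\qquad V_4(p)=W_4(\Xi p)-\tfrac12h(p)^TA^{-1}h(p).$$

None of these depends on the site masses. Since $\|G_{qq}^{-1}H_{qq}\|\le C/M$,

$$A^{-1}=\sum_{k\ge0}(-G_{qq}^{-1}H_{qq})^kG_{qq}^{-1}.\tag{8}$$

Thus each block of $A^{-1}$ is a sum over *walks*: sequences of non-site vertices in which consecutive entries are equal or adjacent. A walk contributes a bounded block for each step and a factor $1/m_v$ for each entry $v$. The estimates below are uniform in the bridge masses.

**Lemma C.2.** *There are a symmetric matrix $Z^\circ=O(1/M)$ with eigenvector $\mathbf 1$ and a quartic form $V^\circ$ on $\mathbb R^3$, both independent of the bridge masses, such that coefficientwise*

$$Z_{ii}=Z^\circ+\tilde O(\delta^{16}),\qquad V_3=\tilde O(\delta^{16}),\qquad V_4=\sum_iV^\circ(p_i)+\tilde O(\delta^{16}).$$

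*The coefficients of $V^\circ-\frac\gamma4\|\cdot\|^4$ are $O(1/M)$.*

*Proof.* Substituting (8) expresses each coefficient as a sum over configurations of one of three kinds:

- a walk between two sites, possibly the same;
- a tetrahedron joined to sites by three or four possibly empty walks;
- two tetrahedra joined by a walk, each also joined to sites by two possibly empty walks.

A configuration with $l$ walk entries in total has weight at most $C^{l+1}M^{-l}$. At most $C^{l+1}$ such configurations attach to a given site.

Call a configuration *local* if it attaches to only one site and all its walks stay within distance $8n$ of that site. Every walk entry lies on a route from a site to a site that uses each walk at most once. Any two attachments are also joined by such a route. So a nonlocal configuration has $l\ge16n-1$, and the nonlocal ones sum to $\tilde O(\delta^{16})$.

The local sums are the same at every site and involve no bridge. Place the site at the origin, and let $\mathsf O$ be $-I$ or a permutation matrix. The nearby mesh and mass pattern are invariant under $\mathsf O$. The substitution $d_v\mapsto\mathsf Od_{\mathsf O^{-1}v}$ conjugates displacement gradients by $\mathsf O$, which preserves $\psi(sI+\cdot)$. Hence the local sums are invariant under $p_i\mapsto\mathsf Op_i$.

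Taking $\mathsf O=-I$ shows that the local cubic form vanishes. Taking permutations shows that $\mathbf 1$ is an eigenvector of $Z^\circ$. Finally, the configurations with $l=0$ give the values in Lemma C.1(b), and those with $l\ge1$ sum to $O(1/M)$. ∎

**Lemma C.3.** *Let $i\ne j$ be sites. Then $Z_{ij}=\tilde O(\delta^{20})$, and the following hold.*

*(a) Changing the masses of bridges other than that of $ij$ changes $Z_{ij}$ by $\tilde O(\delta^{26})$.*

*(b) If no connector joins $i$ and $j$, or if its bridge has mass $M^2$, then $Z_{ij}=\tilde O(\delta^{24})$.*

*(c) If $e=ij$ has $m_e=M$ and all other bridges have mass $M^2$, then $\sigma_e\mathbf 1^TZ_{ij}\mathbf 1\ge C^{-n}\delta^{20}$.*

*Proof.* A walk between $i$ and $j$ has at least $20n-1$ entries, which gives the first bound. Any other connector is adjacent to at most one of $i,j$. A walk visiting its bridge therefore has at least $26n-1$ entries. This proves (a).

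For each integer $t$ with $8n<t<12n$, a walk has an entry at distance $t$ from $i$. Such an entry is farther than $8n$ from every site, so it lies on no arm. In case (b), a walk avoiding the other bridges thus has at least $4n-1$ entries of mass $M^2$. These walks contribute $\tilde O(\delta^{24})$, and the rest contribute $\tilde O(\delta^{26})$.

For (c), let the two halves of the wire have directions $\mathbf u=\pm\mathbf a_k$ and $\mathbf u'=\pm\mathbf a_l$. In the coordinates of (7), take the linear function $\pi=\pm t_k$ if $k=l$, and $\pi=\pm t_k\pm t_l$ otherwise. Choose the signs so that $\pi(\mathbf u)=\pi(\mathbf u')=1$. By (7), $|\pi|\le1$ on all mesh edges.

Every non-site vertex now has mass $M$ or $M^2$. Call those of mass $M$ *light*. By (7), the light vertices induce disjoint paths in the mesh: the interior of the wire, and the remaining arms. Put $\zeta=6M/(\beta(1+\sqrt3))$, and for non-site vertices define

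$$X_{vw}=-\zeta^{\pi(w-v)}(m_vm_w)^{-1/2}H_{vw}.$$

Define a block row $X_{i\cdot}$ and a block column $X_{\cdot j}$ by the same formula, treating $i$ and $j$ as light. The powers of $\zeta$ form a diagonal conjugation, so

$$Z_{ij}=M\zeta^{-20n}\,X_{i\cdot}(I-X)^{-1}X_{\cdot j}.$$

Call a step from $v$ to $w$ *forward* if both are light and $\pi(w-v)=1$. By Lemma C.1, its block is $B_k/(1+\sqrt3)$ or $B_l/(1+\sqrt3)$, of norm $1$. Every other block is $O(M^{-1/2})$. Indeed, either one endpoint has mass $M^2$, or both are light and $\pi(w-v)\le0$.

Let $X_0$ keep only the forward blocks of $X$. It has at most one block in each row and column, so $\|X_0\|\le1$. Also $X_0^{20n}=0$. Therefore $\|(I-X_0)^{-1}\|\le20n$, and the resolvent identity gives

$$(I-X)^{-1}=(I-X_0)^{-1}+O(n^2M^{-1/2}).$$

The wire is the only chain of forward steps from $i$ to $j$, because the other arms end after $8n$ steps. Hence

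$$Z_{ij}=M\zeta^{-20n}\Big[\frac{B_k^{10n}B_l^{10n}}{(1+\sqrt3)^{20n}}+O(n^2M^{-1/2})\Big].$$

Lemma C.1(d) now proves (c). ∎

### C.4 Choosing the remaining data

With all bridges at mass $M^2$, evaluate $4V_4$ at the vector that equals $\mathbf 1$ at one site and $0$ at the others. Call this rational number $\hat\gamma$. By Lemma C.2,

$$\hat\gamma=4V^\circ(\mathbf 1)+\tilde O(\delta^{16})=9\gamma+O(1/M).$$

**Bridges.** For each $e=ij$, hold the other bridges at $M^2$ and consider $\sigma_e\mathbf 1^TZ_{ij}\mathbf 1$ as a function of $m_e$. By Lemma C.3(b) and (c), its values at $M^2$ and $M$ enclose $\hat\gamma\tau^2(w_e+\delta)$. The function is 1-Lipschitz, since $\|A^{-1}\|\le2/M$. So $O(n\log n)$ bisection steps reach this target to within $\delta^{24}$. Each step solves a rational linear system of polynomial size.

Now use all these bridge masses at once. Let $J=G_{pp}+H_{pp}-Z$. By Lemma C.3(a) and (b), for $i\ne j$,

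$$\mathbf 1^TJ_{ij}\mathbf 1=-\hat\gamma\tau^2\sigma_ew_e+\tilde O(\delta\tau^2),\tag{9}$$

where the first term is absent if no connector joins $i$ and $j$.

**Sites.** Choose $m_i$ so that

$$\mathbf 1^TJ_{ii}\mathbf 1=3(m_i-m_*)-\mathbf 1^TZ_{ii}\mathbf 1=\hat\gamma\tau^2c_i.\tag{10}$$

Then $m_i=m_*+O(1/M)$, which gives property 2. Let $P$ act on each site separately. Lemmas C.1–C.3, with (9) and (10), give

$$PJP\succeq\beta P,\qquad PJ(I-P)=\tilde O(\delta^{16}),\qquad(I-P)J(I-P)=\tilde O(\tau^2).\tag{11}$$

Since $\operatorname{tr}C_{vv}=6$ and the sites share no tetrahedron, $\|D(p,0)\|^2=36\|p\|^2$. All other masses are at least $M$, so

$$\theta=\ell\,\|DG^{-1/2}\|^2=6\kappa/m_*+O(M^{-1/2}).$$

This is property 1.

**Predicted positions.** Let $\hat b$ equal $\frac13\hat\gamma\tau^3b_i\mathbf 1$ at site $i$, and $0$ at all other vertices. Set

$$\tilde x=\bar x+G^{-1}\big(D^T\nabla g(D\bar x)+\hat b\big).$$

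The stress at $\bar x$ is constant, so $D^T\nabla g(D\bar x)$ vanishes at interior vertices. It is bounded at boundary vertices, which have mass $M^2$. This gives the first half of property 3.

Finally, set the tolerance of STEP to $\tau^4$. The whole construction takes polynomial time.

### C.5 Every solution solves the circuit

Let $\bar x+d$ be any solution, with $d=(p,q)$. Then

$$(G+H)d+\nabla W_3(d)+\nabla W_4(d)=\hat b+O(\tau^4).\tag{12}$$

**Step 1: the displacement is small.** Put $Y=\sum_T\|(Dd)_T\|^4$. The quartic part $\psi_4$ is positive definite, so $3W_3(d)+4W_4(d)\ge cY-C\|d\|^2$. The inner product of (12) with $d$ gives

$$M\|q\|^2+cY\le C\|d\|^2+1 .$$

For each site choose an incident tetrahedron $T_i$ and another vertex $v_i$ of it. Then $\|p_i\|^2\le2\|q_{v_i}\|^2+C\|(Dd)_{T_i}\|^2$. Summing gives $\|d\|^2\le3\|q\|^2+C\sqrt{nY}$. The two inequalities imply

$$Y=O(n),\qquad\|q\|^2=O(n/M),\qquad\|d\|^2=O(n).$$

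By Lemma C.1(a) and (b), the block of (12) at site $i$ now reads

$$(m_i-m_*)p_i+2\beta Pp_i+\gamma\|p_i\|^2p_i=O\big(\|q\|(1+\|d\|^2)\big)+\tilde O(\tau^3)=O(n^{-8}).$$

Its inner product with $p_i$ gives $\|p_i\|^3=O(n^{-8})$. Hence $\|d\|=O(n^{-2})$, which completes property 3.

**Step 2: the reduced equation.** Write $d=\Xi p+(0,r)$. The non-site blocks of (12) are

$$Ar=-\nabla_qW_3(d)-\nabla_qW_4(d)+O(\tau^4).$$

Since $d$ is small, this gives first $r=O(\|p\|^2+\tau^4)$, and then

$$r=-A^{-1}h(p)+O(\|p\|^3+\tau^4).$$

Multiply (12) by $\Xi^T$. We have $\Xi^T(G+H)d=Jp$. The gradient of $-\frac12h^TA^{-1}h$ is $\Xi^T\nabla^2W_3(\Xi p)\,(0,-A^{-1}h)$. Substituting the expression for $r$ therefore yields

$$Jp+\nabla V_3(p)+\nabla V_4(p)=\hat b_p+O(\|p\|^4+\tau^4),\tag{13}$$

where $\hat b_p$ is the restriction of $\hat b$ to the sites.

**Step 3: the scale of $p$.** By (11), $p^TJp\ge-\tilde O(\tau^2)\|p\|^2$, since $\delta^{32}\le\tau^2$. By Lemma C.2, $4V_4(p)\ge\gamma\|p\|^4/(3n)$. Take the inner product of (13) with $p$. The term $O(\|p\|^5)$ is absorbed because $\|p\|=O(n^{-2})$. We obtain

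$$\|p\|^3=\tilde O\big(\delta^{16}\|p\|^2+\tau^2\|p\|+\tau^3\big),$$

and so $p=\tilde O(\tau)$. Applying $P$ to (13) and using (11) gives $Pp=\tilde O(\delta^{16}\tau)$.

**Step 4: decoding.** Define $y_i=\mathbf 1^Tp_i/(3\tau)$. Then $y=\tilde O(1)$ and $p_i=\tau y_i\mathbf 1+\tilde O(\delta^{16}\tau)$. By (9)–(11) and Lemma C.2,

$$\begin{aligned}
\mathbf 1^T(Jp)_i&=\hat\gamma\tau^3\Big(c_iy_i-\sum_{e=ij}\sigma_ew_ey_j\Big)+\tilde O(\delta\tau^3+\delta^{32}\tau),\\
\mathbf 1^T\nabla_iV_3(p)&=\tilde O(\delta^{16}\tau^2),\\
\mathbf 1^T\nabla_iV_4(p)&=\hat\gamma\tau^3y_i^3+\tilde O(\delta^{16}\tau^3).
\end{aligned}$$

Also $\mathbf 1^T\hat b_i=\hat\gamma\tau^3b_i$. Since $\tau=\delta^{11}$, every error here and in (13) is $\tilde O(\delta\tau^3)$. Dividing by $\hat\gamma\tau^3$ gives $\nabla\Phi(y)=\tilde O(\delta)$. Thus $y$ is $\varepsilon$-stationary. ∎

## D Proofs for Section 4

### D.1 Proof for Proposition 4.1

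For $k\ge1$ put $a=Dx^{k+1}$ and $\hat u=u^k+a-z^k$. Write $z=z^k$ and $u=u^k$, and let $\Delta$ denote the difference from the value at the solution. The two subproblems give $\Delta a=-\mu K\Delta\hat u$ and $\mu u=\nabla g(z)$. Hence

$$\langle\Delta\hat u,\Delta a\rangle\le-\frac{\|\Delta a\|^2}{\mu\rho(K)},\qquad\langle\Delta u,\Delta z\rangle\ge-\frac\ell\mu\|\Delta z\|^2 .$$

Since $w^{k+1}=u+a$,

$$\begin{aligned}
\|\Delta w^{k+1}\|^2-\|\Delta w^k\|^2&=2\langle\Delta\hat u,\Delta a\rangle-2\langle\Delta u,\Delta z\rangle-\|\Delta a-\Delta z\|^2\\
&\le-\Big(\frac2{2+\mu\rho(K)}-\frac{2\ell}\mu\Big)\|\Delta z\|^2 .
\end{aligned}$$

The last step maximizes over $\Delta a$. The coefficient in parentheses is positive by the choice of $\mu$, so $\|\Delta w^k\|$ does not increase.

Also $\langle\Delta w^k,\Delta z\rangle\ge(1-\ell/\mu)\|\Delta z\|^2$, which gives $\|\Delta z\|\le2\|\Delta w^1\|$. The constant $L$ therefore applies, and $\|\Delta w^k\|\le(1+L/\mu)\|\Delta z\|$. Substituting this bound proves the claim. ∎

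### D.2 Proof for Theorem 4.2

The function $4\psi_4(F)-\kappa\|F\|^2$ is bounded below, so

$$\langle x,\nabla\mathcal E(x)\rangle\ge x^TG(x-\tilde x)-CN^3 .$$

We can thus compute $R$ of polynomial bit length such that $\langle x,\nabla\mathcal E(x)\rangle>\|x\|_1$ whenever $\|x\|_\infty\ge R$.

For $\varepsilon'\le1$, an $\varepsilon'$-KKT point on the box of radius $R$ satisfies $\langle x,\nabla\mathcal E(x)\rangle\le\|x\|_1$. It is therefore interior, and $\|\nabla\mathcal E(x)\|_\infty\le\varepsilon'$. By (F1), STEP is in CLS.

If $\theta\le1$, then $\mathcal E$ is convex and its minimizers lie in this box. Assume without loss of generality that $\varepsilon\le1$. Let $L'\ge1$ be a bound of polynomial bit length for $\|\nabla^2\mathcal E\|$ within distance $1$ of the box. In polynomial time, the ellipsoid method finds a point of the box whose value is within $\varepsilon^2/(2L')$ of the minimum. This point is $\varepsilon$-stationary, since otherwise a steepest-descent step of length $\varepsilon/L'$ would go below the minimum. This proves (a).

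Propositions 3.2 and 3.3 prove (c). For (b), choose $s$ and $\xi$ with $(1-s^2/s_0^2)^{-1}+\xi\le\theta_0$. Take $\xi$ so small relative to $s$ that property 3 forces every deformation gradient to have positive determinant. Property 2 bounds the mass ratio by $2N/m_*$. ∎

### D.3 Proof for Corollary 4.3

On the hard instances the mass ratio is $O(N)$ and $g(D\tilde x)=O(N^3)$. Every block $z_T$ in the stated convex hull thus has norm $O(N^{3/4})$, and the Lipschitz constant is $O(N^{3/2})$. So $\mathcal P$ is bounded by a polynomial in the input length. The claimed rate would solve these instances in $O(\mathcal P^2+\mathcal P\log(1/\varepsilon))$ iterations, which would give CLS = FP. ∎

### D.4 Proof for Proposition 4.4

Take an instance of (F2) with tolerance $3\varepsilon_0$, where $\varepsilon_0\le\frac12$. Choose a positive rational $\eta\le\min(\varepsilon_0,1-1/\theta_0)$. Put $G=I+\eta S$ and $\tilde x=\eta G^{-1}b$. By (2), $G\succ0$ and $\rho(K)\le1/(1-\eta)\le\theta_0$.

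Let $\hat x$ be the projection of $x$ onto $[-1,1]^n$, and put $r(x)=Sx-b$. The gradient of the target function is $\eta r(x)+2(x-\hat x)$. At an $\eta\varepsilon_0$-stationary point, (2) gives

$$2\|x-\hat x\|_\infty\le\eta\,(2+\|x-\hat x\|_\infty),$$

so $\|x-\hat x\|_\infty\le2\eta$. If $\hat x_i>-1$, then $x_i\ge\hat x_i$. Hence $r_i(x)\le\varepsilon_0$ and $r_i(\hat x)\le3\varepsilon_0$. The case $\hat x_i<1$ is symmetric. Thus $\hat x$ is a $3\varepsilon_0$-KKT point. ∎
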